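# Three Rows, Three Colors: A Short Proof that Haplotype Matrix Existence Is NP-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Genome studies often publish pairwise allele frequencies in place of the sequences behind them. Zhou, Peng, Li, Chen, Tang and Wang showed that it is NP-complete to decide whether such frequencies come from a haplotype matrix with a given number of rows. Their argument translates a theorem of Chvátal on set intersections, which carries all of the difficulty. In this paper, we give a direct reduction from graph 3-coloring. It has one column per vertex and one extra column, uses no gadgets, and is verified in two short paragraphs. A second direct reduction, from 3-SAT, covers the restricted case that their proof also yields, in which every column contains exactly three ones. The only hardness results we assume are those for 3-coloring and 3-SAT.

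## 1 Introduction

A human genome study typically records its participants' alleles at many single-nucleotide polymorphisms (SNPs). These records form a binary *haplotype matrix*, with a row for each sequence and a column for each SNP. Since the rows are sensitive, a study may release only aggregates, such as the frequencies of the four allele combinations at each pair of SNPs. A basic question about such a release is how hard it is to go back from the frequencies to a matrix.

**The existing proof.** Zhou et al. [12, Theorem 1] proved that even deciding whether a matrix exists is NP-complete. They read each column as a set of rows, so that the frequencies prescribe the sizes of pairwise intersections. They then invoke Chvátal's theorem [2] that deciding the existence of three-element sets with prescribed intersection sizes is NP-complete. This is a special case of the same problem in different notation, so the reason for the hardness lies entirely in the cited theorem.

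**Our work.** We prove the theorem from first principles. Suppose that one column has three ones and shares exactly one of them with every other column. Its three rows then divide the other columns into three classes. A pair count of zero keeps two columns in different classes, which is the constraint of graph coloring. All remaining counts can be met by rows with at most two ones.

This reduction is an integer counterpart of the fractional clique cover reduction of Caprara et al. [1]. Section 5 describes what we owe to that work and to others.

**Contributions.** The complexity statements below are known. What we offer is their short proofs.

- *The general problem.* We prove Theorem 1 of [12] directly from 3-coloring, with the number of rows given in unary or in binary. The same construction handles the variant in which the number of rows is not given.
- *Three ones per column.* We prove the restricted form directly from 3-SAT, even when any two columns share at most one 1. This reproves Chvátal's hardness theorem, and removes the dependence on it from the sign recovery theorem of [12] as well.

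## 2 Background and Assumptions

### 2.1 Frequencies and Counts

Let $M$ be an $N\times L$ binary matrix with $L\ge 2$. For $i\ne j$ and $p,q\in\{0,1\}$, let $f_{ij}^{pq}$ be the fraction of rows with $p$ in column $i$ and $q$ in column $j$. These numbers form the *pairwise allele frequency set* $d$ of $M$.

We identify a row with the set of columns in which it has a 1. Rows may be repeated or empty. The *count matrix* is $A=M^{\mathsf T}M$. Thus $a_{ii}$ counts the rows containing $i$, and $a_{ij}$ counts those containing both $i$ and $j$. We have

$$
\begin{aligned}
Nf_{ij}^{11}&=a_{ij}, & Nf_{ij}^{10}&=a_{ii}-a_{ij},\\
Nf_{ij}^{01}&=a_{jj}-a_{ij}, \qquad & Nf_{ij}^{00}&=N-a_{ii}-a_{jj}+a_{ij}.
\end{aligned}\tag{1}
$$

Given $N$, each of $d$ and $A$ determines the other in polynomial time. We therefore describe instances as pairs $(A,N)$. Exchanging the symbols 0 and 1 gives the corresponding statements for counts of zeros.

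### 2.2 Results Assumed

All reductions are polynomial-time many-one reductions. We assume the NP-hardness of two textbook problems [5].

- *3-coloring:* can the vertices of a graph be divided into three independent sets, some possibly empty?
- *3-SAT:* is a conjunction of nonempty clauses, each with at most three literals, satisfiable?

## 3 Case 1: General Allele Frequencies

### 3.1 The Problem

**Haplotype matrix existence problem.** The input is a positive integer $N$ and a rational pairwise frequency set $d$ on $L$ SNPs. A *solution* is an $N\times L$ binary matrix whose frequency set is $d$. The question is whether a solution exists.

**Theorem 1** ([12, Theorem 1]). *The haplotype matrix existence problem is NP-complete, whether $N$ is written in unary or in binary.*

**Corollary 1.** *The problem is also NP-complete when only $d$ is given and any positive number of rows is allowed.*

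Both are proved in Appendix A.

### 3.2 An Example

Figure 1 shows the instance built from the path $1-2-3$, together with one solution. The zeros of $A$ are the edges of the path, and column 0 is the extra column. The three rows containing 0 give a coloring, and the others make up the remaining counts.

$$
A=\begin{pmatrix}3&1&1&1\\1&3&0&1\\1&0&3&0\\1&1&0&3\end{pmatrix}
\qquad
\begin{array}{ll}
\text{color rows:}&\{0,1\},\ \{0,2\},\ \{0,3\}\\
\text{missing pair:}&\{1,3\}\\
\text{padding:}&\{1\},\ \{2\},\ \{2\},\ \{3\},\ \varnothing
\end{array}
$$

**Fig. 1.** An instance with columns $0,1,2,3$ and $N=9$.

## 4 Case 2: Three Ones per Column

### 4.1 The Problem

The column sums in Case 1 grow with the graph. Theorem 1 allows this, but the proof in [12] also gives hardness when every column sum is three. We recover that refinement too.

**Theorem 2.** *The haplotype matrix existence problem remains NP-complete when $N=3L$, every $a_{ii}$ equals 3, and $a_{ij}\in\{0,1\}$ for all $i\neq j$.*

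The proof is in Appendix B. Here a solution amounts to a partition of the edges of a graph into cliques, with at most three cliques at each vertex. A vertex whose neighbors form a hexagon must choose one of its two perfect matchings, which encodes a variable. A vertex with four neighbors must put two of them in a common clique. This both encodes a clause and connects it to its variables.

### 4.2 Test Statistics

For nonconstant columns $i$ and $j$, the signed correlation is

$$
r_{ij}=\frac{Na_{ij}-a_{ii}a_{jj}}{\sqrt{a_{ii}(N-a_{ii})\,a_{jj}(N-a_{jj})}}.\tag{2}
$$

Suppose that we are given $N$, the single allele frequencies and the values $r_{ij}^2$. A choice of signs for the $r_{ij}$ is *valid* if some matrix with $N$ rows has these frequencies and signed correlations.

**Corollary 2** ([12, Theorem 2]). *It is NP-complete to decide whether a valid choice of signs exists.*

The deduction from Theorem 2 is that of Zhou et al. We include it in Appendix B.

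## 5 Related Work

Chvátal [2] proved the hardness of recognizing intersection patterns with diagonal three. When the off-diagonal entries are 0 or 1, the question is whether a graph has Krausz dimension at most three. Its hardness is also known: see Poljak, Rödl and Turzík [10], and Hliněný and Kratochvíl [6]. Appendix B uses the same clique partition viewpoint and the usual scheme of variable and clause gadgets. We have not compared its gadgets in detail with those of [2, 6, 10], and claim no priority for them individually.

The work closest to our proof of Theorem 1 concerns the relaxation in which rows have nonnegative real weights. Pitowsky [9] proved that membership in the correlation polytope is NP-complete, and Corollary 1 is that result in the language of frequencies. Caprara et al. [1, Theorem 2.3] reduce fractional clique cover to membership in the correlation cone, using matrices whose off-diagonal entries are 0 or 1. A coloring is a clique cover of the complement, so the idea of encoding one in such a matrix is not ours. Their reduction relies on the hardness of the fractional chromatic number, and they note that their rational results and the known integer results do not imply one another. Our proof needs only ordinary 3-coloring, and the instances used for Corollary 1 settle the integer and rational questions together.

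Mielikäinen [8, Section 7.3] reduces 3-coloring to reconstructing a database from a chosen family of projections. Kaski, Mannila and Mohapatra [7] encode fractional coloring by giving edges intersection probability zero and leaving other pairs unspecified. Elsewhere in that paper they realize small pair probabilities using sets of size at most two, as our padding does. Adding universal vertices to a clique cover instance is also an established device; see, for example, [4].

Three auxiliary steps are borrowed. The certificate for binary $N$ uses the exchange argument of Eisenbrand and Shmonin [3]. The bound on occurrences in 3-SAT uses the cycle of implications found in Tovey [11]. The proof of Corollary 1 uses the classical correspondence between 3-colorings of a graph and independent sets in its Cartesian product with a triangle. We prove what we need of each.

## 6 Conclusion

Pairwise allele frequencies can force three rows of a haplotype matrix to color a graph, and this is enough to prove the hardness theorem of [12]. A second short reduction gives hardness with three ones per column. Table 1 lists the results. All are worst-case statements. We do not address typical genomic data or the uniqueness conjecture of [12].

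**Table 1.** Problems proved NP-complete.

| Given data | Statement | Reduction from |
|---|---|---|
| Pairwise frequencies and $N$ | Theorem 1 | 3-coloring |
| Pairwise frequencies alone | Corollary 1 | 3-coloring |
| Pairwise frequencies and $N$, three ones per column | Theorem 2 | 3-SAT |
| Single frequencies, $r^2$ values and $N$ | Corollary 2 | Theorem 2 |

## A Proofs of Theorem 1 and Corollary 1

**Proof of Theorem 1: hardness.** Let $G$ be a simple graph on the vertices $1,\dots,n$, where we may assume $n\ge3$. Use the columns $0,1,\dots,n$, put $N=n^2$, and set

$$
a_{00}=3,\qquad a_{vv}=n\quad(v\ge1),\qquad
a_{ij}=\begin{cases}0&\text{if } ij \text{ is an edge of } G,\\ 1&\text{otherwise}\end{cases}\quad(i\ne j).\tag{3}
$$

Suppose that a solution exists. Exactly three rows contain 0. Each vertex $v$ lies in exactly one of them, because $a_{0v}=1$. No row contains both ends of an edge $uv$, because $a_{uv}=0$. These three rows therefore give a 3-coloring of $G$.

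Conversely, let $V_1,V_2,V_3$ be the classes of a 3-coloring. Take the three rows $\{0\}\cup V_k$, and one row $\{u,v\}$ for each pair of nonadjacent vertices with different colors. Now $a_{00}$ and all off-diagonal counts are correct. Each vertex $v$ lies in at most $1+(n-1)$ rows, so add copies of $\{v\}$ until it lies in exactly $n$. There are then at most $3+n(n-1)\le N$ rows, and empty rows complete the solution. ∎

**Proof of Theorem 1: membership in NP.** For unary $N$, the matrix itself is a certificate.

For binary $N$, choose a solution with the least number $s$ of distinct rows. For each subset of these $s$ rows, record its size and its count matrix. A record consists of $L^2+1$ integers between 0 and $N$. If $2^s>(N+1)^{L^2+1}$, two different subsets have the same record. Deleting their common members leaves disjoint nonempty subsets $T,T'$ with the same record. Replace one copy of every row in $T$ by one copy of every row in $T'$, and repeat until some row of $T$ runs out. This preserves $N$ and $A$ and decreases $s$, a contradiction.

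Hence $s\le(L^2+1)\log_2(N+1)$. The distinct rows, with their multiplicities in binary, form a certificate that can be checked in polynomial time. ∎

**Proof of Corollary 1.** Given a nonempty graph $G$, form $G'$ on $V(G)\times\mathbb Z_3$. Join $(v,k)$ to $(v,l)$ for $k\ne l$, and join $(u,k)$ to $(v,k)$ for each edge $uv$ of $G$. Apply (3) to $G'$ to obtain $(A,N)$, and output only the frequency set $d$ given by (1).

If $c:V(G)\to\mathbb Z_3$ is a proper coloring, then $(v,k)\mapsto c(v)+k$ properly colors $G'$. So some matrix has frequency set $d$.

Conversely, any matrix with frequency set $d$ has count matrix $tA$ for some $t>0$. For each $v$, the three columns $(v,k)$ never occur together in pairs, and each occurs in $t$ of the $3t$ rows containing 0. Fix one such row. It contains exactly one column $(v,c(v))$ for each $v$. Since it contains no edge of $G'$, the map $c$ properly colors $G$.

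For membership in NP, a realizable $d$ is an average of the frequency sets of single rows, which are binary vectors of dimension $D=4\binom L2$. By Carathéodory's theorem, $d$ is a convex combination of at most $D+1$ affinely independent such vectors. By Cramer's rule, the weights are rationals of polynomial length. These rows and weights are a certificate, since clearing denominators gives a matrix. ∎

## B Proofs of Theorem 2 and Corollary 2

**Proof of Theorem 2.** The matrix is a certificate, so it remains to prove hardness.

For a graph $H$ on $L$ vertices, let $A$ be its adjacency matrix plus $3I$. Then $(A,3L)$ has a solution if and only if

> $(*)$ the edges of $H$ can be partitioned into cliques so that each vertex lies in at most three of them.

Indeed, the rows of a solution that have size at least two form such a partition. Conversely, take the cliques as rows and add singleton rows until every column has three ones. This uses at most $3L$ rows, and empty rows supply the rest.

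*Construction.* Take a 3-SAT formula with at least one clause. We may assume that each literal occurs at most twice. To arrange this, replace the $m\ge2$ occurrences of a variable by new variables $x_1,\dots,x_m$, and force them to be equal by the clauses $\bar x_i\vee x_{i+1}$, with indices modulo $m$.

Build $H$ from disjoint graphs called *rims*, together with two kinds of additional vertices.

1. The rim of a variable $x$ is a hexagon whose edges are labeled alternately $x$ and $\bar x$.
2. The rim of a clause with $k$ literals has four vertices and $k$ edges. The edges form a path and are labeled by the literals.
3. Each rim has its own *hub*, adjacent to all vertices of that rim.
4. Each clause edge is paired with a hexagon edge of the same label, no hexagon edge being used twice. Each pair has its own *link*, adjacent to the four ends of its two edges.

*From a partition to an assignment.* Assume $(*)$. Rims have no triangles, so the cliques at a hub divide the vertices of its rim into at most three parts, each a single vertex or an edge. Call these edges *taken*. In a hexagon, the taken edges must form a perfect matching, so they are the three edges with one label. Set the variable so that this label is false.

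A clause rim has four vertices, so it has a taken edge $e$. Suppose that the label of $e$ is false. Then its partner $e'$ is taken too, and neither lies in a clique of the partition with their link $w$. But $e$ and $e'$ are the only edges among the four neighbors of $w$. Thus $w$ lies in four cliques, contradicting $(*)$. Every clause therefore contains a true literal.

*From an assignment to a partition.* Given a satisfying assignment, take all hexagon edges with false labels, and one edge with a true label in each clause. Form a triangle from each taken edge and its hub. Form a triangle from each other rim edge and its link, if it has one. These triangles are edge-disjoint, because each rim edge is used at most once and the rim edges used with any one hub or link have no common end. Let every remaining edge of $H$ be a clique by itself. We check the three kinds of vertices.

- A *hub* lies in three triangles if it belongs to a variable, and in one triangle and two single edges if it belongs to a clause.
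- The two rim edges of a *link* have the same label, so they are not both taken. The link has degree four and lies in a triangle, so it lies in at most three cliques.
- A *rim vertex* $v$ lies in one clique with its hub. Each of the at most two rim edges $e$ at $v$ accounts for at most one more. If $e$ is taken, this is the edge from $v$ to the link of $e$, if there is one. Otherwise it is the clique containing $e$, which also contains that link if there is one. These cliques cover all edges at $v$.

Hence $(*)$ holds. ∎

**Proof of Corollary 2.** In the instances just built, $L\ge7$, so $N=3L>18$. For any matrix with three ones per column, (2) gives

$$
r_{ij}^2=\frac{(Na_{ij}-9)^2}{9(N-3)^2}.
$$

As $a_{ij}$ runs through $0,1,2,3$, the quantity $|Na_{ij}-9|$ takes the distinct values $9<N-9<2N-9<3N-9$. Thus $r_{ij}^2$ determines $a_{ij}$. If we replace $A$ by its single allele frequencies and $r^2$ values, a valid choice of signs therefore exists exactly when $(A,N)$ has a solution. This proves hardness.

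For membership in NP, use the certificate from Theorem 1. It determines a count matrix, from which the given statistics can be checked in polynomial time. ∎
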